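# The PAC Sample Complexity of Every Overlapping Multi-Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The overlapping multi-bandit problem asks for a best arm in each of several groups that share arms. General algorithms pay for a union bound over all $n$ arms, and the resulting factor $\log n$ is necessary for some group structures but avoidable for others. We determine how much of it is needed for every group structure, when each group must receive an $\epsilon$-best arm with overall probability $1-\delta$. Up to universal constants, the minimax number of pulls is $\epsilon^{-2}(\Phi+n\log\frac1\delta)$, where $\Phi$ is defined by a noiseless experiment in which arms are marked independently at random. For groups of bounded VC dimension, the optimum is given by a set-cover entropy and is attained in polynomial time. For general groups, approximating the optimal number of pulls within any constant factor is NP-hard.

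## I. Introduction

In pure exploration for multi-armed bandits, a learner samples noisy alternatives until it can recommend a good one. Often several recommendations are needed at once. For example, each patient profile may rule out certain treatments, and we may want the best admissible treatment for every profile. A trial of one treatment is then informative for many profiles.

Scarlett, Bogunovic, and Cevher [1] formalized this as the *overlapping multi-bandit problem*, extending the disjoint-group problem of [2]. In terms of suitable gaps $\Delta_j$, they proved an upper bound of roughly $\sum_j\Delta_j^{-2}\log\frac n\delta$ and a lower bound of order $\sum_j\Delta_j^{-2}\log\frac1\delta$. The groups enter these bounds only through the gaps. Any further effect of the overlap is hidden in the factor $\log n$ that separates them.

This effect is seen most clearly in the probably approximately correct (PAC) formulation, where an $\epsilon$-best arm suffices. A single group needs $\Theta(\frac n{\epsilon^2}\log\frac1\delta)$ pulls, whereas $n/2$ disjoint pairs need $\Theta(\frac n{\epsilon^2}\log\frac n\delta)$. Every group structure lies between these extremes, and this paper determines where.

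### A. Related Work

Tight PAC bounds are known for particular problems. The single-group rate is due to [3], [4]. Selecting the top $k$ arms costs $\Theta(\frac n{\epsilon^2}\log\frac k\delta)$ [5], [6]. The skyline problem, which corresponds to nested groups, costs $\Theta(\frac n{\epsilon^2}\log\frac{\min\{n,1/\epsilon\}}\delta)$ [7].

The closest results treat classes of structures. Barman, Krishnamurthy, and Rahul [8] proved the bound $O(\frac n{\epsilon^2}\log\frac\tau{\epsilon\delta})$ for intervals that can be pierced by $\tau$ points. Chen, Gupta, and Li [9] proved $O(\frac n{\epsilon^2}\log\frac k\delta)$ for finding a near-optimal basis of a rank-$k$ matroid. In both cases the accompanying lower bound concerns a hardest member of the class, and other members can be easier by a logarithmic factor.

Recent work settles the gap-dependent complexity of a single group [10], [11]. The semi-overlapping model of [12] differs from ours, since arms that are pulled together there need not have the same mean. The need for a logarithmic overhead is also a central question in noisy computation [13]. A general lower bound based on single-coordinate changes was given there in [14], and it is not always tight.

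Several earlier ideas appear in our proofs. Pruning with a random sample goes back to work such as [15] and was brought to bandits in [9]. Our leave-one-out step is in the style of [16]. Lemma 5 is related in spirit to correlation rounding [17] and to the container lemma of [18], and it uses the hazard construction of [19]. The entropy of greedy set covers was studied in [20].

### B. Contributions

We define a parameter $\Phi_L(\mathcal G)$ of the family of groups $\mathcal G$ and prove that the minimax sample complexity satisfies

$$T^*(\mathcal G,\epsilon,\delta)\asymp\frac1{\epsilon^2}\Big(\Phi_{\lceil1/\epsilon\rceil}(\mathcal G)+n\log\frac1\delta\Big)\tag{1}$$

for every $\mathcal G$, every $\epsilon\le\frac1{16}$, and every $\delta\le\frac18$. The constants are universal. The lower bound (Theorem 1) holds for the expected number of pulls, and the upper bound (Theorem 2) holds with a deterministic budget.

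The lower bound uses priors under which the arms have independent means. The main step in the upper bound shows that correlated priors are no harder: once a random half of the good arms is known, the cost of finding the remaining relevant ones is controlled by a product distribution.

The optimal algorithm may take exponential time. We also give a polynomial-time version that uses $O(n\epsilon^{-2}\log(2v))$ additional pulls, where $v$ bounds the VC dimension of $\mathcal G$ (Theorem 3). Up to the same term, (1) is given by an explicit entropy (Theorem 4). Both results are therefore tight for every family of intervals, boxes, balls, or halfspaces in fixed dimension. Finally, Proposition 1 shows that no formula with the accuracy and generality of (1) can be evaluated in polynomial time unless P = NP.

## II. Problem Setup

The arms are indexed by $[n]=\{1,\dots,n\}$. Arm $j$ gives independent rewards with mean $\mu_j\in[0,1]$ that are sub-Gaussian with parameter $\frac12$. A known family $\mathcal G$ consists of $m$ subsets of $[n]$, called groups. As in [1], the groups cover $[n]$ and each has at least two arms. Ties between means are allowed.

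An algorithm pulls arms adaptively, possibly using randomization, and outputs an arm $\widehat j(G)\in G$ for each group. The output is *correct* if $\mu_{\widehat j(G)}\ge\max_{j\in G}\mu_j-\epsilon$ for all $G\in\mathcal G$. The algorithm is *$(\epsilon,\delta)$-PAC* if its output is correct with probability at least $1-\delta$ on every instance. Let $T^*(\mathcal G,\epsilon,\delta)$ be the infimum, over such algorithms, of the worst-case expected number of pulls.

Logarithms are natural unless indicated. The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide only universal constants.

For a family $\mathcal H$ of subsets of $[n]$ and a set of arms $A$, define the set of *live* arms by

$$V_{\mathcal H}(A)=\bigcup\{F\in\mathcal H:F\cap A=\emptyset\}.\tag{2}$$

This set shrinks as $A$ grows. We omit the subscript when it is clear. For $p\in[0,1]^n$, let $R_p$ contain each arm $j$ independently with probability $p_j$, and set

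$$\phi(\mathcal H)=\max_{p\in[0,1]^n}\mathbb E\Big[\sum_{j\in V_{\mathcal H}(R_p)}\log(1+np_j)\Big].\tag{3}$$

Given *heights* $h\in[L]^n$, the *top* $G^h$ of a group $G$ is the set of its arms of greatest height. Writing $\mathcal G^h=\{G^h:G\in\mathcal G\}$, our parameter is

$$\Phi_L(\mathcal G)=\max_{h\in[L]^n}\phi(\mathcal G^h).\tag{4}$$

To interpret (4), regard the heights as known coarse means and $R_p$ as a hidden set of arms that have been raised by one level. A live arm would become the unique best arm of some group if it too were raised. Reducing the probability of this from $p_j$ to about $1/n$ takes about $\epsilon^{-2}\log(1+np_j)$ pulls.

### A. Auxiliary Results

The first two lemmas are proved in Appendix A.

**Lemma 1.** (Basic properties)

1. *The value $\phi(\mathcal H)$ does not increase if sets are deleted from $\mathcal H$, or if all its sets are intersected with a fixed set. It is additive over families whose unions are disjoint.*
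2. *If $\mathcal H$ covers exactly $k\ge1$ arms, then $\phi(\mathcal H)\ge\frac k4\log(1+\frac nk)$.*
3. *$\Phi_L$ is nondecreasing in $L$, and $\Phi_{L+L'}\le\Phi_L+\Phi_{L'}$.*

We use a standard truncated sequential test, with a resolution $\gamma\in(0,1]$ and a cap $M$. The procedure $\mathrm{Test}(j,\theta,\beta)$ draws fresh rewards $X_1,X_2,\dots$ from arm $j$. It *rejects* at the first $t\le M$ for which

$$\sum_{s\le t}\Big(\theta-\frac\gamma2-X_s\Big)\ge\frac1{4\gamma}\log\frac1\beta,$$

and *accepts* if there is no such $t$.

**Lemma 2.** (Sequential test) *If $\mu_j\ge\theta$, the test rejects with probability at most $\beta$. If $\mu_j\le\theta-\gamma$, the probability of no rejection in the first $t\le M$ pulls is at most $\beta^{-1/2}e^{-\gamma^2t/2}$.*

Let $N_j$ be the number of pulls of arm $j$, and let $d(\cdot,\cdot)$ denote binary relative entropy.

**Lemma 3.** (Change of measure [21, Lemma 1]) *Consider two Bernoulli instances with means in $[\frac14,\frac34]$ that differ only at arm $j$, by at most $4\epsilon$. For an almost surely terminating algorithm and any event $\mathcal B$ determined by its run, the corresponding laws satisfy*

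$$86\epsilon^2\,\mathbb E[N_j]\ge d(\mathbb P[\mathcal B],\mathbb P'[\mathcal B]).\tag{5}$$

The constant comes from $d(x,y)\le\frac{(x-y)^2}{y(1-y)}$.

## III. Lower Bound

**Theorem 1.** (Lower bound) *Let $\epsilon\le\frac1{16}$, $\delta\le\frac18$, and $L=\lceil1/\epsilon\rceil$. If an $(\epsilon,\delta)$-PAC algorithm makes at most $\bar T$ pulls in expectation on every Bernoulli instance, then $\epsilon^2\bar T\gtrsim\Phi_L(\mathcal G)+n\log\frac1\delta$.*

Assume $\bar T<\infty$ and write $Y=86\epsilon^2\bar T+2n$. Give each arm a base mean and a raised mean in $[\frac14,\frac34]$, the latter exceeding the former by an amount in $[0,4\epsilon]$. *Instance $R$* is the Bernoulli instance in which exactly the arms of $R$ are raised.

Run the algorithm on $R=R_p$. Call $j$ *critical* if $j\notin R$ and the output is correct for $R$ but incorrect for $R\cup\{j\}$.

**Lemma 4.** (Critical arms) *For any such means and any $p$,*

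$$\mathbb E\Big[\sum_{j\text{ critical}}\log(1+np_j)\Big]\le Y.\tag{6}$$

*Proof.* Fix $j$ and draw $R^-=R\setminus\{j\}$. Consider the event that the output is correct for $R^-$ and incorrect for $R^-\cup\{j\}$. Let $a_j$ and $b_j$ be its probabilities when the algorithm is run on $R^-$ and on $R^-\cup\{j\}$, respectively. Then $\mathbb P[j\text{ critical}]=(1-p_j)a_j$.

Similarly, $p_jb_j$ is the probability that $j\in R$ and the output is incorrect for $R$ but correct for $R\setminus\{j\}$. These events are disjoint for different $j$. Indeed, if the output is incorrect, some arm $i$ beats the recommendation of one of its groups by more than $\epsilon$, and lowering an arm other than $i$ cannot repair this. Hence $\sum_jp_jb_j\le1$.

Let $\mathbb E_j$ refer to the run on $R^-$. Applying Lemma 3 for each value of $R^-$ and using the convexity of $d$ gives

$$86\epsilon^2\,\mathbb E_j[N_j]\ge a_j\log\frac1{b_j}-\log2\ge a_j\log(1+np_j)-np_jb_j-\log2.$$

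The last step uses $\log(b_j+np_jb_j)\le np_jb_j$. Multiply by $1-p_j$ and sum over $j$. Since $(1-p_j)\mathbb E_j[N_j]\le\mathbb E[N_j]$, we obtain (6). □

*Proof of Theorem 1.* **Step 1: Confidence.** Let all means equal $\frac12$, and fix $j$ and a group $G\ni j$. If $\mathbb P[\widehat j(G)=j]\ge\frac12$, lower $\mu_j$ by $2\epsilon$, and otherwise raise it by $2\epsilon$. In either case, an event of probability at least $\frac12$ becomes an error. By Lemma 3, $86\epsilon^2\mathbb E[N_j]\ge d(\frac12,\delta)\ge\frac16\log\frac1\delta$. Summing over $j$,

$$\epsilon^2\bar T\gtrsim n\log\frac1\delta,\qquad\text{and hence}\qquad Y\lesssim\epsilon^2\bar T.\tag{7}$$

For the remaining steps, put $L_0=\lfloor1/(8\epsilon)\rfloor$ and let $h,p$ attain $\Phi_{L_0}$. An arm at *level* $\ell\in\{-1,\dots,L_0+1\}$ has mean $\frac14+2\epsilon(\ell+1)\in[\frac14,\frac34]$. With such means, an output is correct exactly when it selects an arm of highest level in every group.

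Call a set $J$ *isolated* under $h$ if each $j\in J$ has a group $G_j$ with $G_j^h\cap J=\{j\}$. The other members of $J$ in $G_j$ then have smaller height than $j$. Let $K$ be the largest size of an isolated set.

**Step 2: Isolated sets.** Take an isolated set $J$ of size $K$. Put $g_i=0$ for $i\notin J$. For $j\in J$, in order of increasing height, define

$$g_j=1+\max_{i\in G_j\setminus\{j\}}g_i.$$

By induction, $1\le g_j\le h_j$. Choose $J'\subseteq J$ to be the larger of the two classes determined by the parity of $g_j$.

Fix each $i\notin J'$ at level $g_i$. Give each $j\in J'$ base level $g_j-2$ and raised level $g_j$, and raise it with probability $\frac12$. For $j\in J'$, the group $G_j$ contains an arm outside $J'$ at level $g_j-1$, and no arm other than $j$ is higher. Thus $j$ is a wrong answer for $G_j$ at its base level and the only right answer when raised.

It follows that $j$ is critical whenever it is not raised and the output is correct. This has probability at least $\frac7{16}$. Lemma 4 gives $\frac7{16}\cdot\frac K2\log(1+\frac n2)\le Y$, so

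$$K\log(1+n)\le10Y.\tag{8}$$

**Step 3: Live arms.** Now give arm $j$ base level $h_j$ and raised level $h_j+1$, and draw $R=R_p$. Suppose the output is correct, and let $J$ be the set of arms in $V_{\mathcal G^h}(R)$ that are not critical.

We claim that $J$ is isolated. For $j\in J$, choose $G$ with $j\in G^h$ and $G^h\cap R=\emptyset$. Raising any $i\in G^h$ makes it the unique best arm of $G$. If $i$ is not critical, we must therefore have $\widehat j(G)=i$. Hence $G^h\cap J=\{j\}$, as claimed.

The arms of $J$ thus contribute at most $K\log(1+n)$ to the sum in (3). Given any $R$, the output is correct with probability at least $\frac78$, so (6) and (8) yield $\frac78\Phi_{L_0}\le11Y$. Finally, $L\le12L_0$, so $\Phi_L\le12\Phi_{L_0}$ by Lemma 1. Combining this with (7) proves the theorem. □

## IV. Adaptive Allocation Algorithm

The basic task is to find a good arm in every set that contains an arm above a given threshold. Once a set $A$ of good arms has been found, overlooking an arm matters only if it is live. We must decide how to divide the error probability among the live arms, and we let this division depend on $A$. Example 5 in Section VI shows why a division fixed in advance is too costly.

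Throughout this section and the next, $\mathcal H$ is a family of subsets of $U\subseteq[n]$, and $k=|U|\ge1$.

**Definition 1.** An *allocation rule of cost $B$* for $\mathcal H$ assigns to each $A\subseteq U$, possibly at random, weights $q_A(j)\in(0,1]$ for $j\in V(A)$, with two properties. First, it always holds that

$$\sum_{j\in V(A)}\log\frac1{q_A(j)}\le B.\tag{9}$$

Second, if $A$ includes the arms independently, and includes each arm of a fixed set $S$ with probability at least $\frac12$, then

$$\mathbb E\Big[\sum_{j\in S\cap V(A)}q_A(j)\Big]\le1.\tag{10}$$

Algorithm 1 uses such a rule to solve the threshold task. Algorithm 2 calls it repeatedly, halving in each epoch the uncertainty about every group maximum.

---

**Algorithm 1** $\mathrm{Screen}(U,\mathcal H,\theta,\gamma,\delta)$

All tests use resolution $\gamma$ and cap $M=\lceil3\gamma^{-2}\log(k/\delta)\rceil$.

1. Let $Q$ be the union of $\lceil\log_2\frac1\delta\rceil$ independent subsets of $U$, each including the arms independently with probability $k^{-1/2}$.
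2. (Pass 0) Run $\mathrm{Test}(j,\theta-\gamma,\delta/k)$ for $j\in Q$. Let $A_0$ be the accepted arms, and put $\mathcal H'=\{F\in\mathcal H:F\cap A_0=\emptyset\}$.
3. (Pass 1) Run $\mathrm{Test}(j,\theta,\frac12)$ for $j\in V_{\mathcal H}(A_0)$. Let $A_1$ be the accepted arms.
4. Obtain weights $q_{A_1}$ from an allocation rule for $\mathcal H'$.
5. (Pass 2) Run $\mathrm{Test}(j,\theta,\delta\max\{q_{A_1}(j),\frac1k\})$ for $j\in V_{\mathcal H'}(A_1)$. Let $A_2$ be the accepted arms.
6. Return $A_0\cup A_1\cup A_2$.

---

**Algorithm 2** Adaptive allocation for overlapping groups

1. For each $G$, set $u(G)=1$ and choose any $\widehat j(G)\in G$. Put $r^*=\lceil\log_2\frac1\epsilon\rceil$.
2. For each epoch $r=1,\dots,r^*$:
   - Set $\eta=2^{-r-1}$, $\delta_r=2^{r-r^*}\delta/72$, and $u_j=\min_{G\ni j}u(G)$.
   - For $\theta\in\eta\mathbb Z$, define
   $$U_\theta=\{j:\theta<u_j\le\theta+4\eta\},\qquad\mathcal H_\theta=\{G\cap U_\theta:u(G)\le\theta+4\eta\}.$$
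   - Let $C_\theta=\mathrm{Screen}(U_\theta,\mathcal H_\theta,\theta,\eta/2,\delta_r|U_\theta|/n)$, or $C_\theta=\emptyset$ if $U_\theta=\emptyset$.
   - For each $G$, let $\theta_G$ be the least $\theta\in\eta\mathbb Z$ with $\theta\ge u(G)-4\eta$ and $C_\theta\cap G=\emptyset$. If $\theta_G>u(G)-4\eta$, replace $\widehat j(G)$ by an arm of $C_{\theta_G-\eta}\cap G$. Set $u(G)=\theta_G$.
3. Return $(\widehat j(G))_{G\in\mathcal G}$.

---

The value $\theta_G$ exists and is at most the old $u(G)$, because $U_{u(G)}$ is disjoint from $G$.

**Theorem 2.** (Matching upper bound) *Let $\epsilon\le\frac1{16}$, $\delta\le\frac18$, and $L=\lceil1/\epsilon\rceil$. With the allocation rules of Lemma 6 below, and with probability at least $1-\delta$, Algorithm 2 returns a correct output within $O\big(\epsilon^{-2}(\Phi_L(\mathcal G)+n\log\frac1\delta)\big)$ pulls.*

Halting the algorithm at this bound gives a PAC algorithm with a deterministic budget. Theorems 1 and 2 therefore prove (1).

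The central step is the following lemma. Although $\phi$ involves only product distributions, it controls the posterior of an arbitrary random set.

**Lemma 5.** (Reduction to product distributions) *Let $S\subseteq U$ be random with any distribution, and let $D$ retain each arm of $S$ independently with probability $\frac12$. Then*

$$\mathbb E\Big[\sum_{j\in V(D)}\log\big(1+k\,\mathbb P[j\in S\mid D]\big)\Big]\le4\phi(\mathcal H)+10k.\tag{11}$$

*Proof.* We reveal $S$ gradually. At a typical time, we find a conditionally product set that is likely to be revealed in full by the end.

**The revealing process.** Let $\tau_j$ be independent rate-one exponential variables, independent of $S$, and put $D_t=\{j\in S:\tau_j\le t\}$. With $b=\log2$, we may take $D=D_b$. Let $\mathcal F_t$ be the history of $(D_s)_{s\le t}$, and define

$$x_t(j)=k\,\mathbb P[j\in S\setminus D_t\mid\mathcal F_t].$$

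Given $\mathcal F_t$, the probability that $S=S'$ is proportional to $\mathbb P[S=S']\mathbf 1\{D_t\subseteq S'\}e^{-t|S'|}$. Thus $x_t(j)$ is a function of $(t,D_t)$, continuous in $t$ for each state. The process $(D_t)$ is a Markov chain in which $j$ enters at rate $x_t(j)/k$. Since $S\setminus D_t$ decreases with $t$,

$$\mathbb E[x_b(j)\mid\mathcal F_t]\le x_t(j)\qquad(t\le b).\tag{12}$$

We must bound $\mathbb E[W]$, where $W=\sum_{j\in V(D_b)}\log(1+x_b(j))$.

Both (12) and $\mathbb E[W]$ depend only on the law of the chain, so we may realize the chain differently. Take independent rate-one exponential variables $E_j$, and let $j$ enter when its accumulated rate $\Lambda_j(t)=\frac1k\int_0^tx_s(j)\,ds$ reaches $E_j$. For $j\notin D_t$, the history reveals only that $E_j>\Lambda_j(t)$. Hence, given $\mathcal F_t$, the residuals $E_j-\Lambda_j(t)$ of these arms are independent rate-one exponentials. In particular, this chain has the required transition rates.

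**A product set.** Define

$$r_t(j)=\frac{x_t(j)^{1/3}}{4k}\mathbf 1\{x_t(j)\ge1\},\qquad R_t=\{j\notin D_t:E_j-\Lambda_j(t)\le r_t(j)\}.$$

Given $\mathcal F_t$, the set $R_t$ includes the arms independently, with probabilities $p_t(j)=1-e^{-r_t(j)}\ge r_t(j)/2$. Since $n\ge k$ and $(1+x^{1/3}/8)^3\ge(1+x)/512$, we have $\log(1+x_t(j))\le3\log(1+np_t(j))+7$. This also holds trivially when $x_t(j)<1$. Applying (3) conditionally on $\mathcal F_t$ gives

$$\mathbb E\Big[\sum_{j\in V(R_t)}\log(1+x_t(j))\Big]\le3\phi(\mathcal H)+7k.\tag{13}$$

**The product set is usually revealed.** Condition on $\mathcal F_b$, and put $y_t(j)=\int_t^bx_s(j)\,ds$. An arm $j\notin D_b$ belongs to $R_t$ exactly when $E_j-\Lambda_j(b)\le r_t(j)-y_t(j)/k$. Therefore

$$\mathbb P[j\in R_t\setminus D_b\mid\mathcal F_b]\le r_t(j)\mathbf 1\{y_t(j)<kr_t(j)\}\le\frac{x_t(j)}k\,g(y_t(j)),$$

where $g(y)=\frac14\min\{1,(4y)^{-2}\}$. The second inequality holds because the middle expression vanishes unless $x_t(j)^{1/3}\ge\max\{1,4y_t(j)\}$.

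The derivative of $y_t(j)$ is $-x_t(j)$ almost everywhere, so $\int_0^bx_t(j)g(y_t(j))\,dt\le\int_0^\infty g(y)\,dy=\frac18$. Summing over the $k$ arms shows that, almost surely,

$$\int_0^b\mathbb P[R_t\not\subseteq D_b\mid\mathcal F_b]\,dt\le\frac18.\tag{14}$$

**Combining the bounds.** If $R_t\subseteq D_b$, then $V(D_b)\subseteq V(R_t)$. Using $\log z\le z$,

$$W\mathbf 1\{R_t\subseteq D_b\}\le\sum_{j\in V(R_t)}\log(1+x_t(j))+\sum_{j\in U}\frac{1+x_b(j)}{1+x_t(j)}.$$

By (12) and (13), the right side has expectation at most $3\phi(\mathcal H)+8k$. Integrate over $t\in[0,b]$. Since $W$ is $\mathcal F_b$-measurable, (14) yields $(b-\frac18)\mathbb E[W]\le b(3\phi(\mathcal H)+8k)$, which implies (11). □

**Lemma 6.** (Optimal allocation) *Every $\mathcal H$ has an allocation rule of cost $12\phi(\mathcal H)+33k$.*

*Proof.* Put $B_0=4\phi(\mathcal H)+11k$, and let $\mathbb E_{D\subseteq S}$ denote averaging over a uniformly random subset of $S$. For an array $z$ with entries $z_D(j)\in[\frac1{1+k},1]$, define

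$$\Psi(z,S)=\mathbb E_{D\subseteq S}\sum_{j\in V(D)}\Big(\log\frac1{z_D(j)}+k\,z_D(j)\mathbf 1\{j\in S\}\Big).$$

This is continuous and convex in $z$. For any distribution of $S$, the choice $z_D(j)=(1+k\,\mathbb P[j\in S\mid D])^{-1}$ gives $\mathbb E[\Psi(z,S)]\le B_0$, by Lemma 5. The minimax theorem therefore provides a single $z$ such that

$$\Psi(z,S)\le B_0\qquad\text{for all }S\subseteq U.\tag{15}$$

Define $q_A(j)=\frac k{2B_0}\mathbb E_{D\subseteq A}[z_D(j)]$. We have $V(A)\subseteq V(D)$ whenever $D\subseteq A$. Jensen's inequality and (15) with $S=A$ give

$$\sum_{j\in V(A)}\log\frac1{q_A(j)}\le B_0+k\log\frac{2B_0}k\le3B_0,$$

which is (9).

For (10), let $f_j(A)=q_{A\setminus\{j\}}(j)$ if $j\in V(A\setminus\{j\})$, and $f_j(A)=0$ otherwise. Suppose that $j\in A$ and $f_j(A)>0$. Exactly half of the subsets $D\subseteq A$ omit $j$, and all of these have $j\in V(D)$. Hence (15) gives, for every $A$,

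$$\sum_{j\in A}f_j(A)\le\frac k{B_0}\,\mathbb E_{D\subseteq A}\sum_{j\in A\cap V(D)}z_D(j)\le1.\tag{16}$$

Now let $A$ and $S$ be as in Definition 1. The variable $f_j(A)$ is independent of the event $j\in A$, so $\mathbb E[f_j(A)\mathbf 1\{j\notin A\}]\le\mathbb E[f_j(A)\mathbf 1\{j\in A\}]$ for $j\in S$. Summing over $S$ and applying (16) proves (10). □

**Lemma 7.** (Screening) *Let $\delta\le\frac12$, and suppose that the rules used for subfamilies of $\mathcal H$ have cost at most $B$. With probability at least $1-9\delta$, Algorithm 1 has the following properties:*

1. *Every returned arm has mean at least $\theta-2\gamma$.*
2. *The returned set meets every $F\in\mathcal H$ that contains an arm of mean at least $\theta$.*
3. *The number of pulls is $O\big(\gamma^{-2}(B+\phi(\mathcal H)+k\log\frac1\delta)\big)$.*

*Proof.* **Correctness.** There are at most $3k$ tests, each with $\beta\ge\delta/k$. By Lemma 2, a test accepts an arm lying at least $\gamma$ below its threshold with probability at most $\delta/k$. So the first property fails with probability at most $3\delta$.

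Condition on pass 0, and let $S=\{j\in V_{\mathcal H}(A_0):\mu_j\ge\theta\}$. The set $A_1$ includes the arms independently, and includes each arm of $S$ with probability at least $\frac12$. By (10), the probability that pass 2 rejects an arm of $S$ is at most

$$\delta\,\mathbb E\Big[\sum_{j\in S\cap V_{\mathcal H'}(A_1)}\Big(q_{A_1}(j)+\frac1k\Big)\Big]\le2\delta.$$

If $F$ misses $A_0\cup A_1$, all its arms are tested in pass 2. So the second property fails with probability at most $2\delta$.

**Cost of pass 0.** Put $r=\lceil\log_2\frac1\delta\rceil$. Since $\mathbb E[e^{|Q|}]\le e^{2r\sqrt k}$, we have $|Q|\le2r\sqrt k+\log\frac1\delta$ except with probability $\delta$. Together with $|Q|\le k$, this gives $|Q|M\lesssim\gamma^{-2}k\log\frac1\delta$.

**Cost of high arms.** Let $S_0=\{j\in U:\mu_j\ge\theta-\gamma\}$. For each of the $r$ samples $Q_i$ forming $Q$, apply (3) with $p_j=k^{-1/2}\mathbf 1\{j\in S_0\}$ to obtain

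$$\mathbb E\,|S_0\cap V_{\mathcal H}(Q_i\cap S_0)|\le\frac{2\phi(\mathcal H)}{\log(1+k)}.$$

By Markov's inequality and independence, one of these $r$ counts is at most twice this bound, except with probability $\delta$. Also, $Q\cap S_0\subseteq A_0$ except with probability $\delta$. On these events, passes 1 and 2 test at most $\min\{k,4\phi(\mathcal H)/\log(1+k)\}$ arms of $S_0$. At $2M$ pulls each, their cost is $O(\gamma^{-2}(\phi(\mathcal H)+k\log\frac1\delta))$.

**Cost of low arms.** Consider a test in pass 1 or 2 on an arm outside $S_0$, with parameter $\beta$ and duration $\tau$. Put $\xi=\frac12(\gamma^2(\tau-1)-\log\frac1\beta)$. Given the past, Lemma 2 yields $\mathbb P[\xi\ge x]\le e^{-x}$ for $x\ge0$, so $\mathbb E[e^{\xi/2}]\le2$. There are at most $2k$ such tests, and therefore

$$\mathbb P\Big[\sum\xi>4k+2\log\frac1\delta\Big]\le4^ke^{-2k}\delta\le\delta.$$

By (9), $\sum\log\frac1\beta\le B+k\log\frac2\delta$. These tests thus cost $O(\gamma^{-2}(B+k\log\frac1\delta))$. The failure probabilities sum to $9\delta$. □

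*Proof of Theorem 2.* In each epoch, every arm belongs to exactly four sets $U_\theta$. Hence all calls satisfy the conclusions of Lemma 7, except with probability $36\sum_r\delta_r\le\delta$. We work on this event.

We first show that after epoch $r$,

$$\max_{j\in G}\mu_j\le u(G)\le\mu_{\widehat j(G)}+2^{-r}\qquad\text{for all }G.\tag{17}$$

This holds for $r=0$. Assume it for $r-1$, and let $u$ denote the values at the start of epoch $r$. If some $j\in G$ had $\mu_j>\theta_G$, then

$$\theta_G<\mu_j\le u_j\le u(G)\le\theta_G+4\eta.$$

Thus $G\cap U_{\theta_G}$ would belong to $\mathcal H_{\theta_G}$ and contain $j$, forcing $C_{\theta_G}$ to meet $G$. This contradiction proves the first inequality.

For the second, if $\theta_G=u(G)-4\eta$, the old recommendation has mean at least $\theta_G$, because $4\eta=2^{-(r-1)}$. Otherwise the new recommendation has mean at least $\theta_G-2\eta=\theta_G-2^{-r}$. This proves (17), and taking $r=r^*$ gives correctness.

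To count the pulls in epoch $r$, fix one of the four residue classes of $\theta$ modulo $4\eta$. Its nonempty sets $U_\theta$ partition $[n]$. Since $u_j\in[0,1]$, there are at most $2^{r-1}+1\le L$ of them. Number them in increasing order of $\theta$ to define heights $h$.

If $u(G)\le\theta+4\eta$, no arm of $G$ is higher than the arms of $U_\theta$. Every nonempty member of $\mathcal H_\theta$ is therefore a top under $h$. Applying Lemma 1 to each residue class gives

$$\sum_\theta\phi(\mathcal H_\theta)\le4\Phi_L(\mathcal G).\tag{18}$$

Moreover, $\mathcal H_\theta$ covers $U_\theta$, so $|U_\theta|\log(n/|U_\theta|)\le4\phi(\mathcal H_\theta)$. By Lemmas 6 and 7 and (18), epoch $r$ uses

$$O\Big(4^r\Big(\Phi_L(\mathcal G)+n\log\frac1\delta+n(r^*-r)\Big)\Big)$$

pulls. Summing over $r\le r^*$ completes the proof. □

## V. Greedy Allocation Algorithm

Lemma 6 requires solving a convex program of exponential size, and we now give an efficient substitute. Let $v\ge1$ be an upper bound on the VC dimension of $\mathcal G$; the value $\max\{1,\log_2m\}$ is always valid. The same bound holds for every family passed to an allocation rule. By Sauer's lemma [22], such a family has at most $(1+x)^v$ distinct intersections with any set of $x$ arms.

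---

**Algorithm 3** Greedy allocation rule for $\mathcal H$, given $A\subseteq U$

1. Give each arm of $A$ an independent label, equal to $a\ge1$ with probability $2^{-a}$. Let $A^{(a)}$ be the arms with label at least $a$.
2. Put $a^*=\lceil\log_2k\rceil+1$ and $W_{a^*}=U$.
3. For $a=a^*-1,\dots,1$, start with $W_a=\emptyset$. While some $F\in\mathcal H$ disjoint from $A^{(a)}$ contains at least $k2^{-a}$ arms of $W_{a+1}\setminus W_a$, take the first such $F$ and add $F\cap W_{a+1}$ to $W_a$.
4. Let $a(j)=\min\{a:j\in W_a\}$, and return $q_A(j)=(100v^2\,32^{a(j)})^{-1}$.

---

**Theorem 3.** (Polynomial-time upper bound) *Let $\epsilon,\delta,L$ be as in Theorem 2. With the greedy rule, Algorithm 2 runs in time polynomial in $n$, $m$, $\frac1\epsilon$, and $\log\frac1\delta$. With probability at least $1-\delta$, it returns a correct output within $O\big(\epsilon^{-2}(\Phi_L(\mathcal G)+n\log\frac v\delta)\big)$ pulls.*

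*Proof.* The running time is immediate. It suffices to show that Algorithm 3 is an allocation rule of cost $O(\phi(\mathcal H)+k\log(2v))$. The proof of Theorem 2 then applies, with $O(4^rn\log(2v))$ additional pulls in epoch $r$.

For (9), the stopping condition in line 3 implies that a set $F\in\mathcal H$ disjoint from $A$ has at most $k2^{1-a}$ arms with $a(j)=a$. Put $p_j=2^{a(j)/2}/(10k)$ on $V(A)$ and $p_j=0$ elsewhere. Every such $F$ satisfies

$$\sum_{j\in F}p_j\le\frac1{10}\sum_{a\ge1}2^{1-a/2}\le\frac12.$$

Each $j\in V(A)$ thus belongs to $V(R_p)$ with probability at least $\frac12$. By (3),

$$\phi(\mathcal H)\ge\frac12\sum_{j\in V(A)}\Big(\frac{a(j)}2\log2-\log10\Big).$$

Hence $\sum_{j\in V(A)}a(j)\lesssim\phi(\mathcal H)+k$, which gives the claimed cost.

For (10), let $s_a=\mathbb E|S\cap W_a|$. Condition on $A^{(a+1)}$ and its labels. This determines $W_{a+1}$; put $x=|S\cap W_{a+1}|$. The arms of $S$ still belong to $A^{(a)}$ independently, each with probability at least $2^{-a-1}$.

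Let $Z$ be the largest value of $|F\cap S\cap W_{a+1}|$ over $F\in\mathcal H$ disjoint from $A^{(a)}$, or zero if there is no such $F$. A union bound gives $\mathbb P[Z>z]\le(1+x)^v\exp(-z2^{-a-1})$. Integrating and using $\log(1+x)\le\sqrt x$, the conditional mean of $Z$ is at most $2^{a+1}(1+v\sqrt x)$.

At most $2^a$ sets are used to form $W_a$, so Jensen's inequality yields

$$s_a\le2\cdot4^a\big(1+v\sqrt{s_{a+1}}\big).$$

Starting from $s_{a^*}\le k$, downward induction gives $s_a\le100v^216^a$. The left side of (10) is therefore at most $\sum_as_a/(100v^232^a)\le1$. □

## VI. Applications to Specific Group Structures

An ordering $\pi$ of the groups partitions the arms into *blocks*, by assigning each arm to the first group that contains it. Let $H(\pi)=\sum_B\frac{|B|}n\log\frac n{|B|}$ be the entropy of this partition.

Suppose that an adversary divides the groups into $L$ ordered tiers, after which we order the groups within each tier so as to minimize $H(\pi)$. Let $H_L(\mathcal G)$ be the largest entropy that the adversary can force. For $L\ge n$, this is simply $\max_\pi H(\pi)$, since the at most $n-1$ groups with nonempty blocks can be given their own tiers ahead of all the others.

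**Theorem 4.** (Entropy formula) *If $L\ge2$ and $v\ge1$ bounds the VC dimension of $\mathcal G$, then*

$$\tfrac1{16}\,nH_L(\mathcal G)\le\Phi_L(\mathcal G)\lesssim n\big(H_L(\mathcal G)+\log(2v)\big).\tag{19}$$

The proof is in Appendix B. For any fixed bound on the VC dimension, it follows that

$$T^*(\mathcal G,\epsilon,\delta)=\Theta\Big(\frac n{\epsilon^2}\Big(H_{\lceil1/\epsilon\rceil}(\mathcal G)+\log\frac1\delta\Big)\Big),\tag{20}$$

and Theorem 3 attains this rate in polynomial time.

A simpler bound is useful for recovering known rates. Given $h$ and $p$, let $J$ consist of the arms that are the only member of $R_p$ in some top. This set is isolated, and $\mathbb P[j\in J]\ge p_j\,\mathbb P[j\in V(R_p)]$. For $h,p$ attaining $\Phi_L$, concavity gives

$$\Phi_L(\mathcal G)\le\sum_j\log(1+n\,\mathbb P[j\in J])\le n\log(1+K_L),\tag{21}$$

where $K_L$ is the largest size of a set isolated under some $h\in[L]^n$.

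**Example 1 (Disjoint groups).** The set $J$ has at most one arm in each group. The first inequality in (21) and Lemma 1 give $T^*\asymp\epsilon^{-2}\sum_G|G|\log\frac n{|G|\delta}$. This includes the single-group rate of [3], [4].

**Example 2 (Top-$k$ ranking).** The reduction in [1] takes all sets of $n-k+1$ arms as groups, where $k<n$. The group of a lowest member of an isolated set avoids all its other members, so $K_L\le k$. With constant heights and $p_j=k/(2n)$, each arm is live with probability at least $\frac14$. Thus $T^*\asymp\frac n{\epsilon^2}\log\frac k\delta$. Here the VC dimension is at most $k-1$ and $H_L\le1+\frac kn\log n$, so the term $\log(2v)$ in (19) cannot be improved in general.

**Example 3 (Nested groups).** For the groups $[2],\dots,[n]$, the members of an isolated set have distinct heights, so $K_L\le\min\{n,L\}$. Conversely, divide the arms into $\min\{L,\lfloor n/2\rfloor\}$ nearly equal consecutive runs of increasing height. Each run is a top, so Lemma 1 gives a matching bound. We recover the rate $\frac n{\epsilon^2}\log\frac{\min\{n,1/\epsilon\}}\delta$ of [7].

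**Example 4 (Intervals).** Suppose that $\tau$ points pierce all the intervals. Assign each member $j$ of an isolated set to a piercing point in $G_j$. Members assigned to the same point and lying on the same side of it have distinct heights. Hence $K_L\le2\tau L$, which recovers the upper bound of [8]. Formula (20) gives the optimal rate for each individual family.

**Example 5 (Many best arms without a logarithmic cost).** Divide the arms into $N\asymp\log n$ equal classes. For each arm, form a group consisting of that arm and all arms of the other classes.

All $n/N$ arms of any one class can simultaneously be unique best arms of their groups. A union bound over the distinct best arms therefore costs a factor of order $\log n$. So does any choice of fixed weights that sum to at most one on each class.

However, a shattered set must lie in one class and have at most two arms. Also, the first block of any ordering misses fewer than $n/N$ arms, so $H_L=O(1)$. By (20), $T^*\asymp\frac n{\epsilon^2}\log\frac1\delta$, just as for a single group.

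A generalization of the last example gives the following result, proved in Appendix C.

**Proposition 1.** (Hardness of evaluation) *Given $\mathcal G$ as a list of sets, it is NP-hard to approximate $T^*(\mathcal G,\frac1{16},\frac18)$ within any fixed constant factor.*

## VII. Conclusion

We have determined the minimax PAC sample complexity of the overlapping multi-bandit problem, up to universal constants, for every family of groups. For bounded VC dimension, the answer is a set-cover entropy and is attained efficiently.

Two questions remain. Our lower bound is minimax and uses instances with ties, so it does not determine the gap-dependent complexity of exact identification. Also, Proposition 1 concerns evaluating the optimum, and leaves open whether a polynomial-time algorithm can attain it for all families.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Deleting sets can only shrink the live set. Any value of (3) obtained after intersecting with a fixed set is also obtained for the original family, by setting $p_j=0$ outside that set. For families with disjoint unions, the maximization in (3) separates.

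For the second claim, take $p_j=1/(2k)$ on the covered arms and $p_j=0$ elsewhere. Then $R_p$ is empty with probability at least $\frac12$, so $\phi\ge\frac k2\log(1+\frac n{2k})\ge\frac k4\log(1+\frac nk)$.

Monotonicity in $L$ is clear. Given $h\in[L+L']^n$, the tops of height at most $L$ form a subfamily of $\mathcal G^{\min\{h,L\}}$. The other tops are intersections of members of $\mathcal G^{\max\{h-L,1\}}$ with $\{j:h_j>L\}$. Subadditivity now follows from the first claim. □

*Lemma 2.* Let $Z_t=\sum_{s\le t}(\theta-\gamma/2-X_s)$. If $\mu_j\ge\theta$, sub-Gaussianity makes $e^{4\gamma Z_t}$ a nonnegative supermartingale starting at one. By Ville's inequality, it reaches $1/\beta$ with probability at most $\beta$.

If $\mu_j\le\theta-\gamma$, then $\mathbb E[e^{-2\gamma Z_t}]\le e^{-\gamma^2t/2}$. No rejection by time $t$ implies $e^{-2\gamma Z_t}>\beta^{1/2}$, so Markov's inequality gives the second claim. □

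### B. Proof of Theorem 4

**Lower bound.** Fix tiers attaining $H_L$. Order each tier greedily, always choosing a group with the most uncovered arms. Let $b_j$ be the size of the block containing $j$, and let $h_j$ be the first tier that covers $j$.

If a group $G$ in tier $i$ has a nonempty block, then $G^h$ consists of its arms of height $i$ and contains that block. List $G^h$ from the last arm covered to the first. Just before the $l$-th listed arm $j$ was covered, $G$ was available and had at least $l$ uncovered arms. Thus $b_j\ge l$.

Taking $p_j=1/(4\sqrt{nb_j})$ gives $\sum_{j\in G^h}p_j\le\sum_{l\le n}1/(4\sqrt{nl})\le\frac12$. Every arm is therefore live with probability at least $\frac12$, and

$$\Phi_L\ge\frac12\sum_j\log\Big(1+\frac14\sqrt{\frac n{b_j}}\Big)\ge\frac1{16}\sum_j\log\frac n{b_j}\ge\frac n{16}H_L.$$

**Upper bound.** Put $L'=\lfloor L/2\rfloor$, so that $\Phi_L\le3\Phi_{L'}$. Let $h,p$ attain $\Phi_{L'}$, and write $R=R_p$, $V=V_{\mathcal G^h}(R)$, and $y_j=(1+np_j)^{1/8}$. Let $Z$ be the largest value of $\sum_{j\in F}y_j$ over tops $F$ disjoint from $R$, or zero if there are none. We first show that

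$$\mathbb E[Z]\lesssim n\sqrt v.\tag{22}$$

Arms with $np_j<1$ contribute at most $2n$. For $\ell=1,2,4,\dots$, put $I_\ell=\{j:\ell\le np_j<2\ell\}$ and $x=|R\cap I_\ell|$, so that $\mathbb E[x]\le2\ell$. A top is the intersection of a group with one height class. The tops and the empty set thus have at most $1+x(1+x)^v\le(1+x)^{v+1}$ distinct intersections with $R\cap I_\ell$.

The expected maximum of $N$ sums, each of at most $x$ independent random signs, is at most $\sqrt{2x\log N}$ [22]. Symmetrization therefore gives

$$\mathbb E\max_{F\in\mathcal G^h\cup\{\emptyset\}}\sum_{j\in F\cap I_\ell}\big(p_j-\mathbf 1\{j\in R\}\big)\le2\,\mathbb E\sqrt{2x(v+1)\log(1+x)}\le4\sqrt v\,(2\ell)^{3/4}.$$

For $F$ disjoint from $R$, the inner sum is at least $|F\cap I_\ell|\,\ell/n$. Since $y_j\le(3\ell)^{1/8}$ on $I_\ell$, this class contributes $O(n\sqrt v\,\ell^{-1/8})$ to $\mathbb E[Z]$. Summing over $\ell$ proves (22).

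Now fix $R$. Place a group whose top has height $i$ in tier $2i-1$ if that top avoids $R$, and in tier $2i$ otherwise. Some ordering consistent with these tiers has entropy at most $H_L$.

In this ordering, each $j\in V$ is first covered by a group in tier $2h_j-1$, whose top contains $j$ and avoids $R$. Each block $B$ therefore satisfies $\sum_{j\in B\cap V}y_j\le Z$. Applying Jensen's inequality on $B$, with $y_j$ replaced by one outside $V$, gives

$$\sum_{j\in B\cap V}\log y_j\le|B|\log\frac{Z+n}{|B|}.$$

Summing over blocks yields $\frac18\sum_{j\in V}\log(1+np_j)\le nH_L+n\log(1+Z/n)$. Taking expectations and using Jensen's inequality with (22) completes the proof. □

### C. Proof of Proposition 1

Write $\alpha$ for the independence number of a graph on $N$ vertices. For every $\kappa>1$, there is a constant $a>0$ such that distinguishing $\alpha\ge aN$ from $\alpha\le aN/\kappa$ is NP-hard, even for graphs without isolated vertices. This standard consequence of the PCP theorem follows by taking a fixed power of the clause graph of a gap 3-SAT instance [23, Ch. 11].

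Given such a graph, replace each vertex by a class of $M=N^c$ arms, where $c\ge\kappa/a$ is a fixed integer. Thus $n=NM$. For each arm, form a group consisting of that arm and all arms in adjacent classes.

Take constant heights, with $p_j=\frac12$ on the classes of a maximum independent set and $p_j=0$ elsewhere. Each arm of these classes is live whenever it is outside $R_p$. Hence $\Phi_{16}\ge\frac12\alpha M\log(1+n/2)$.

Conversely, fix an ordering of the groups. Two arms in adjacent classes cannot both be first covered by their own groups, since either group covers both. So at most $\alpha M$ arms are first covered in this way. Every other arm is first covered by the earliest group of some class, and these arms lie in at most $N$ blocks. It follows that

$$nH_{16}\le\alpha M\log n+n\log(eN).$$

The VC dimension is at most $\log_2n$. By (1) and Theorem 4, for sufficiently large $N$,

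$$\frac\alpha N\lesssim\frac{T^*(\mathcal G,\frac1{16},\frac18)}{n\log n}\lesssim\frac\alpha N+\frac1c.$$

The two cases thus give values of $T^*$ that differ by a factor $\gtrsim\kappa$. Since $\kappa$ is arbitrary, the proposition follows. □
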